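# Minimax tests for the EU portfolio in high dimensions under conditional heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best power with which one can test that a given portfolio is the expected utility (EU) portfolio when the number of assets $p$ and the sample size $n$ satisfy $p/n\to c\in(0,1)$. For independent normal returns, a test based on the sample moments is asymptotically minimax. This changes as soon as the conditional covariance matrix may move, in relative Frobenius norm, by an amount of larger order than $n^{-1/2}$. Every test that ignores the time order of the returns then has worst-case local power no larger than its size. We derive the exact power envelope over all tests and show that it lies strictly below the envelope for independent returns. It is attained by an out-of-sample estimator of a shrinkage intensity. The resulting test keeps its level without normality, stationarity or any restriction on the conditional covariance matrices.

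## 1 Introduction

In the mean-variance theory of Markowitz (1952), an investor with risk aversion $\gamma>0$ solves
$$U(w)=w'\mu-\frac\gamma2\,w'\Sigma w\to\max\quad\text{subject to}\quad w'1_p=1,\tag{1}$$
where $\mu$ and $\Sigma$ are the mean vector and the covariance matrix of the asset returns. The solution $w_{EU}$ is the EU portfolio, and its limit as $\gamma\to\infty$ is the global minimum variance (GMV) portfolio. Since $\mu$ and $\Sigma$ are unknown, the holder of a portfolio $w_0$ has to decide from data whether $w_{EU}=w_0$.

Classical tests of portfolio efficiency are due to Gibbons et al. (1989) and, for the EU weights, to Bodnar and Schmid (2011). For $p$ proportional to $n$, Bodnar et al. (2019, 2020) proposed to shrink the sample portfolio towards $w_0$ and to test whether the optimal shrinkage intensity is zero. This tests the whole weight vector in one step. Chernov et al. (2025) study a regularized version of the test of Gibbons et al.

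The theory of Bodnar et al. (2020) leaves two questions open. First, a zero intensity does not imply efficiency, and it is not known how much power is attainable against all inefficient portfolios. Second, the theory assumes independent normal returns, while the test is applied to daily returns, whose covariances react to the past.

In fixed dimension the second issue is harmless. A heteroskedasticity-consistent covariance estimator restores the level at no cost in local power (MacKinlay and Richardson, 1991). Out-of-sample tests, or backtests, are then regarded as an inefficient use of the data (Inoue and Kilian, 2005; Diebold, 2015).

We answer both questions and find that the fixed-dimensional conclusions fail in high dimensions. Let the conditional covariance matrix under the null hypothesis stay within distance $\delta_n$ of a constant matrix. Let the normalized utility loss under the alternative be at least $h/\sqrt n$. The largest power that can be guaranteed asymptotically at level $\beta$ is as follows, where $z=\Phi^{-1}(1-\beta)$.

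| | all tests | tests that ignore the time order |
|---|---|---|
| $\sqrt n\,\delta_n\to0$ | $\Phi(h\Gamma_0-z)$ | $\Phi(h\Gamma_0-z)$ |
| $\sqrt n\,\delta_n\to\infty$ | $\Phi(h\Gamma_1-z)$ | $\beta$ |

The constants are
$$\Gamma_0^2=\frac{1-c}{2c},\qquad \Gamma_1^2=\Big(\int_0^c\frac{dx}{J(x)}\Big)^{-1},\qquad J(x)=\int_x^1\frac{(u-x)^2}{u}\,du=\frac12-2x+\frac32x^2-x^2\log x.\tag{2}$$
Since $J(x)<(1-x)^2/2$ on $(0,1)$, we have $\Gamma_1<\Gamma_0$. The second row is the main contribution. Its first entry is attained by a backtest that is valid under arbitrary conditional covariances. Hence the full price of heteroskedasticity is already paid in a vanishing neighbourhood of the independent model.

The constant $\Gamma_0$ is familiar from the power of Hotelling's test (Bai and Saranadasa, 1996). The closest earlier phenomenon known to us is the bias of least squares with many weakly exogenous regressors (Mikusheva and Sølvsten, 2023). There the feedback acts on the levels of the regressors and its effect can be corrected. Here it acts only on second moments, and no test can avoid the loss.

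Several of our tools are borrowed. Sequentially estimated projections belong to the prequential approach of Dawid (1984) and were used for high-dimensional mean tests by Liu et al. (2024). Shrinking neighbourhoods come from robust statistics (Rieder, 1994). The reduction by the triangular group goes back to Giri et al. (1963).

The paper is structured as follows. Section 2 formulates the problem and treats in-sample tests. Section 3 constructs the new test and states its optimality. Section 4 evaluates the bounds numerically, and Section 5 summarizes. The proofs are in the Appendix.

## 2 Utility loss of a given portfolio and test theory

Let $x_1,\dots,x_n\in\mathbb R^p$ be the asset returns, let $\mathcal F_t=\sigma(x_1,\dots,x_t)$, and write $E_t$ for expectation given $\mathcal F_t$. Throughout, $c_n=p/n\to c\in(0,1)$, $\gamma$ is fixed, and $w_0$ is deterministic with $w_0'1_p=1$. Put $q=p-1$ and
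$$r_t=w_0'x_t,\qquad y_t=(x_{t1}-x_{tp},\dots,x_{tq}-x_{tp})'.$$
The map $x_t\mapsto(r_t,y_t)$ is one-to-one. The returns of the fully invested portfolios are $r_t+d'y_t$ with $d\in\mathbb R^q$.

For given $(\mu,\Sigma)$, let $R$ and $V$ be the mean and the variance of $r_t$. Let $\nu=Ey_t$, $\Psi=\operatorname{Cov}(y_t)$ and $\pi=\operatorname{Cov}(y_t,r_t)$, and define
$$m_t=1-\gamma(r_t-R),\qquad \omega=Em_t^2=1+\gamma^2V,\qquad a=E(m_ty_t)=\nu-\gamma\pi .$$
The trade $d$ changes the utility by $d'a-\gamma d'\Psi d/2$. Therefore
$$\Delta:=2\gamma\{U(w_{EU})-U(w_0)\}=a'\Psi^{-1}a=s-2\gamma(R-R_{GMV})+\gamma^2(V-V_{GMV}).\tag{3}$$
Here $s=\nu'\Psi^{-1}\nu$ is the slope parameter of the efficient frontier. The GMV portfolio has mean $R_{GMV}=R-\nu'\Psi^{-1}\pi$ and variance $V_{GMV}=V-\pi'\Psi^{-1}\pi$. We have $w_{EU}=w_0$ if and only if $\Delta=0$.

Fix any constant $K\ge81$. Let $\Theta$ consist of all $(\mu,\Sigma)$ with $\Sigma$ positive definite, $\gamma^2V\le K$ and $s\le K$. The spectrum of $\Sigma$ is otherwise unrestricted.

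The *alternative* $\mathcal A_n(h)$, $h>0$, consists of the laws of independent $N_p(\mu,\Sigma)$ returns with $(\mu,\Sigma)\in\Theta$ and $\Delta/\omega\ge h/\sqrt n$.

The *null hypothesis* $\mathcal N_n(\delta)$ consists of the laws for which there is $(\mu,\Sigma)\in\Theta$ with $w_{EU}=w_0$ such that, for all $t$,
$$x_t\mid\mathcal F_{t-1}\sim N_p(\mu,\Sigma_t),\qquad \Sigma_tw_0=\Sigma w_0,\qquad \|\Sigma^{-1/2}\Sigma_t\Sigma^{-1/2}-I\|_F\le\delta,\tag{4}$$
with $\Sigma_t$ positive definite. Under (4), $w_0$ is exactly the EU portfolio at every date, for the conditional as well as the unconditional moments. The case $\delta=0$ is the null hypothesis of Bodnar et al. (2020).

For a sequence of possibly randomized tests $\phi=(\phi_n)$, the *asymptotic size* on classes $\mathcal H_n$ and the *guaranteed power* are
$$\limsup_n\sup_{P\in\mathcal H_n}E_P\phi_n\qquad\text{and}\qquad \operatorname{pow}_\phi(h)=\liminf_n\inf_{P\in\mathcal A_n(h)}E_P\phi_n .$$
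We say that $\phi$ has level $\beta\in(0,1)$ if its asymptotic size is at most $\beta$.

### 2.1 Tests based on the sample moments

Put $u=w_{EU}-w_{GMV}$ and $v=w_0-w_{GMV}$. The numerator of the shrinkage intensity tested by Bodnar et al. (2020) factorizes as
$$\gamma\,(v-u)'\,\Sigma\,\Big(v-\frac{u}{1-c}\Big).$$
It vanishes on a whole ellipsoid of portfolios, which includes the EU portfolio for risk aversion $(1-c)\gamma$. These alternatives are not detected.

The remedy is to estimate (3) itself. Let hats denote plug-in estimators, and let $\hat s_c=(1-c_n)\hat s-c_n$ and $\hat V_c=\hat V_{GMV}/(1-c_n)$ be the bias-corrected versions used in that paper. Define
$$\hat\Delta=\hat s_c-2\gamma(\hat R-\hat R_{GMV})+\gamma^2(\hat V-\hat V_c),\qquad T_{in}=\sqrt{\frac{n(1-c_n)}{2c_n}}\;\frac{\hat\Delta}{1+\gamma^2\hat V}.$$

**Theorem 1.** *Let $\sqrt n\,\delta_n\to0$. The test that rejects for $T_{in}>z$ has level $\beta$ on $\mathcal N_n(\delta_n)$ and guaranteed power $\Phi(h\Gamma_0-z)$ for every $h>0$. No test of level $\beta$ on $\mathcal N_n(0)$ has larger guaranteed power.*

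### 2.2 Failure of in-sample tests under conditional heteroskedasticity

Call a test *symmetric* if it is unchanged by permutations of $x_1,\dots,x_n$. All tests based on the sample mean and the sample covariance matrix are symmetric, whatever regularization they use. So are tests with White-type covariance estimators, and their calibrations by the ordinary bootstrap, the jackknife or random sign changes.

**Theorem 2.** *Let $\sqrt n\,\delta_n\to\infty$. For every symmetric test $\phi$ and every $h>0$,*
$$\operatorname{pow}_\phi(h)\le\limsup_n\sup_{P\in\mathcal N_n(\delta_n)}E_P\phi_n .$$
*In particular, the test based on $T_{in}$ has asymptotic size one.*

The proof uses only processes whose conditional covariance matrix changes once. The reason for the failure can be seen informally from the regression of $m_t$ on $y_t$, whose fit estimates the utility loss. Its residual sum of squares is a weighted sum of the terms $(m_t-\hat b_{t-1}'y_t)^2$, where $\hat b_{t-1}$ is fitted to the past. These terms are small if the fitted portfolio earns a risk-adjusted return. They are also small if its volatility is unusually low. Only the first effect is evidence against efficiency, and in high dimensions the two are of the same order.

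## 3 Test based on the out-of-sample shrinkage approach

We now allow a much larger null hypothesis. Let $\mathcal M_n$ consist of all laws for which there is a number $R$ such that, with $m_t=1-\gamma(r_t-R)$ and $\bar r=n^{-1}\sum_tr_t$,
$$\gamma^2E(\bar r-R)^2\le\frac Kn,\qquad E_{t-1}(m_ty_t)=0,\qquad E_{t-1}(m_td'y_t)^4\le K\{E_{t-1}(m_td'y_t)^2\}^2<\infty\tag{5}$$
for all $t$ and all $d\in\mathbb R^q$.

For $R=Er_t$, the second condition is the first-order condition for $w_0$ to maximize mean-variance utility among weights that may depend on the past (compare Ferson and Siegel, 2009). The third condition bounds the conditional kurtosis and leaves the conditional covariances free. Any polynomial $X$ of degree two in normal variables satisfies $EX^4\le81(EX^2)^2$ (Janson, 1997, Chapter 5). Hence $\mathcal N_n(\delta)\subset\mathcal M_n$ for every $\delta$.

### 3.1 Out-of-sample estimator of the shrinkage intensity

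Let $\bar y_k$ be the mean of $y_1,\dots,y_k$ and let $W_k=\sum_{t\le k}(y_t-\bar y_k)(y_t-\bar y_k)'$. Let $W_{kj}^-$ be the Moore–Penrose inverse of the leading $j\times j$ block of $W_k$, padded with zeros to size $q\times q$. Define $\hat d_{k0}=0$ and
$$\hat d_{kj}=W_{kj}^-\Big\{(k-j)\bar y_k-\gamma\sum_{t\le k}(y_t-\bar y_k)r_t\Big\}.$$
Then $\hat d_{kj}/\gamma$ is a bias-corrected estimator of the optimal trade in the first $j$ components of $y_t$.

We combine these nested trades. Let $n_0=\lceil n/\log n\rceil$. For $n_0<k<n$, put $q_k=\min(q,k-n_0)$ and
$$D_{kj}=\frac{(k-j)^2}{nk\,J(j/n)},\qquad u_k=\sum_{j=1}^{q_k}D_{kj}(\hat d_{kj}-\hat d_{k,j-1}),\qquad \sigma_{nk}^2=\sum_{j=1}^{q_k}\frac{k\,D_{kj}^2}{(k-j)(k-j+1)}.$$
Let $\sigma_n^2=\sum_k\sigma_{nk}^2$, and let $\hat V_k$ be the sample variance of $r_1,\dots,r_k$. Define
$$g_{k+1}=\frac{u_k'y_{k+1}}{\sigma_n(1+\gamma^2\hat V_k)},\qquad \xi_t(\rho)=\{1-\gamma(r_t-\rho)\}g_t,$$
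with $g_t=0$ for $t\le n_0+1$.

Thus $r_t+g_t$ is the return of a portfolio estimated from the past. Shrinking it towards $w_0$ with intensity $\alpha$ gives the return $r_t+\alpha g_t$. The realized mean-variance utility is maximized at
$$\hat\alpha=\frac{\sum_t\xi_t(\bar r)}{\gamma\sum_t(g_t-\bar g)^2}.$$
As in Bodnar et al. (2020), we test whether the intensity is zero. Choose $\lambda_n\to\infty$ with $\lambda_n\le\log n$, and set
$$T_{out}=\min_{\gamma|\rho-\bar r|\le\lambda_n/\sqrt n}\Big[\sum_t\xi_t(\rho)-\lambda_n\Big\{\Big|\sum_t\xi_t(\rho)^2-1\Big|+\max_t|\xi_t(\rho)|\Big\}\Big].$$
The minimum accounts for the unknown $R$, and the penalty protects the level against arbitrary volatility. Both are asymptotically negligible for independent normal returns with $\Delta=O(n^{-1/2})$.

**Theorem 3.** *The test that rejects for $T_{out}>z$ has level $\beta$ on $\mathcal M_n$. For every $h>0$ its guaranteed power is at least $\Phi(h\Gamma_1-z)$.*

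### 3.2 Optimality of the test

No test does better, even if it only has to be valid for conditionally normal returns with almost constant covariances.

**Theorem 4.** *Let $\sqrt n\,\delta_n\to\infty$. Every test $\phi$ of level $\beta$ on $\mathcal N_n(\delta_n)$ satisfies*
$$\operatorname{pow}_\phi(h)\le\Phi(h\Gamma_1-z)\qquad\text{for all }h>0.$$
*Consequently, the test based on $T_{out}$ is asymptotically minimax, simultaneously for all $h$, for every null hypothesis $\mathcal H_n$ with $\mathcal N_n(\delta_n)\subset\mathcal H_n\subset\mathcal M_n$.*

**Remark 1.** Any test that attains the bound of Theorem 1 for all $h$ has asymptotic size one on $\mathcal N_n(\delta_n)$ when $\sqrt n\,\delta_n\to\infty$, whether it is symmetric or not. Otherwise Theorem 4 would apply at some level below one, and letting $h\to\infty$ would give $\Gamma_0\le\Gamma_1$.

**Remark 2.** The proofs of Theorems 2–4 apply unchanged with $\gamma=0$, that is, with $m_t\equiv1$ and $\omega=1$. The theorems then concern the one-sample problem of testing $\nu=0$ against $\nu'\Psi^{-1}\nu\ge h/\sqrt n$. This is also the problem of detecting an unknown signal in noise of unknown covariance.

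## 4 Numerical illustration

Table 1 is obtained from (2) by numerical integration; it is not a simulation. The ratio $\Gamma_0/\Gamma_1$ is the factor by which the detectable utility loss increases when conditional heteroskedasticity is allowed. The last row gives the envelope of Theorem 4 for $\beta=0.05$, at the value of $h$ where the envelope of Theorem 1 equals $0.80$. For valid symmetric tests the corresponding value is $0.05$.

| | $c=0.1$ | $c=0.3$ | $c=0.5$ | $c=0.8$ |
|---|---|---|---|---|
| $\Gamma_0$ | 2.121 | 1.080 | 0.707 | 0.354 |
| $\Gamma_1$ | 2.021 | 0.925 | 0.525 | 0.175 |
| $\Gamma_0/\Gamma_1$ | 1.05 | 1.17 | 1.35 | 2.02 |
| power | 0.77 | 0.69 | 0.58 | 0.34 |

**Table 1.** The cost of validity under conditional heteroskedasticity.

As $c\to0$ the ratio tends to one, in line with the fixed-dimensional theory. As $c\to1$, the relation $J(x)\sim(1-x)^3/3$ gives $\Gamma_1^2/\Gamma_0^2\sim\frac43(1-c)$, so the cost is unbounded.

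## 5 Summary

We have found the minimax power for testing the whole EU portfolio in high dimensions, with and without conditional heteroskedasticity. Arbitrarily small feedback in the covariances removes the guaranteed local power of all valid symmetric tests. The shrinkage approach remains valid, and becomes optimal, if the intensity is estimated out of sample from suitably weighted nested portfolios.

The results are asymptotic and concern the worst case over all covariance matrices, with power measured against independent normal alternatives. The least favourable processes are not stationary, so particular parametric volatility models may be less costly. The exact envelope in the boundary case $\delta_n\asymp n^{-1/2}$ remains open.

## 6 Appendix

Theorem 3 rests on Lemmas 1 and 2. The upper bounds on power in Theorems 1, 2 and 4 rest on Lemmas 3 and 4.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\lesssim$ for inequality up to a constant. The notation $X\prec b$, or $X=O_\prec(b)$, means that for all $\epsilon,A>0$ we have $P(|X|>n^\epsilon b)\le n^{-A}$ for large $n$, uniformly in all indices and parameters. Such bounds hold simultaneously for polynomially many variables and absorb powers of $\log n$.

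We use four standard facts. The matrices $M$ and the vectors $u,v$ are independent of the random object in question.

**(F1)** For a standard normal vector $g$, we have $v'g\prec|v|$ and $g'Mg=\operatorname{tr}M+O_\prec(\|M\|_F)$.

**(F2)** The singular values of an $N\times d$ standard normal matrix, $d\le N$, are within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** For a uniformly distributed projection $\Pi$ of rank $d$ in $\mathbb R^N$, we have $u'\Pi v=(d/N)u'v+O_\prec(|u||v|N^{-1/2})$. This follows from the beta law of $u'\Pi u/|u|^2$ and polarization.

**(F4)** Let $W$ be a $d\times d$ standard Wishart matrix with $N\le n$ degrees of freedom, where $N-d\ge n_0-1$. Then $\|W^{-1}\|\prec n^{-1}$ and, for unit vectors $u,v$,
$$(N-d)\,u'W^{-1}v=u'v+O_\prec(n^{-1/2}),\qquad (N-d)^2\,u'W^{-2}u=\frac N{N-d}+O_\prec(n^{-1/2}).$$
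This follows from (F2), from $1/u'W^{-1}u\sim\chi^2_{N-d+1}$, and from $u'W^{-2}u/(u'W^{-1}u)^2-1\sim\chi^2_{d-1}/\chi^2_{N-d+2}$.

**Lemma 1.** *For each $n$ let $\xi_1,\dots,\xi_n$ be adapted with $E_{t-1}\xi_t=0$ and $E_{t-1}\xi_t^4\le Kv_t^2<\infty$, where $v_t=E_{t-1}\xi_t^2$. Put $M=\sum_t\xi_t$ and $D=|\sum_t\xi_t^2-1|+\max_t|\xi_t|$. If $\lambda_n\to\infty$, then $\limsup_nP(M-\lambda_nD>z)\le1-\Phi(z)$.*

*Proof of Lemma 1.* The Paley–Zygmund inequality gives
$$P(\xi_t^2\ge v_t/2\mid\mathcal F_{t-1})\ge1/(4K).\tag{6}$$
Let $\bar v=\min(v_t,1)$. Then
$$E_{t-1}e^{-\xi_t^2}\le1-\frac{\bar v}{12K},\qquad |E_{t-1}\xi_te^{-\xi_t^2}|\le\bar v,\qquad E_{t-1}\xi_t^2e^{|\xi_t|-\xi_t^2}\le2\bar v .$$
The first bound follows from (6). The second uses $E_{t-1}\xi_t=0$ and $|x(e^{-x^2}-1)|\le x^2$.

Take $b=1/(36K)$. Since $e^{bx}\le1+bx+b^2x^2e^{|x|}$, we get $E_{t-1}\exp(b\xi_t-\xi_t^2)\le1$. By Markov's inequality, $bM\le1+D+O_P(1)$. On the event $\{M-\lambda_nD>z\}$ this gives $(\lambda_n-1/b)D\le O_P(1)$. With $\eta=\lambda_n^{-1/4}$ and $\mathcal E=\{D\le\eta^2\}$, it therefore suffices to bound $P(M>z,\mathcal E)$.

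Let $N$ count the dates with $v_t>\eta^2$. At each such date, (6) shows that $|\xi_t|\ge\eta/\sqrt2>\eta^2$ with conditional probability at least $1/(4K)$. Hence $P(N\ge k,\mathcal E)\le(1-1/(4K))^k$. For $\tilde\xi_t=\xi_t1\{v_t\le\eta^2\}$ it follows that, on $\mathcal E$,
$$\sum_{t\le n}\tilde\xi_t=M+o_P(1),\qquad\sum_{t\le n}\tilde\xi_t^2=1+o_P(1).\tag{7}$$

Continue $\tilde\xi_t$ for $t>n$ by independent $N(0,\eta^2)$ variables. Put $Q_k=\sum_{t\le k}E_{t-1}\tilde\xi_t^2$ and $k(u)=\max\{k:Q_k\le u\}$. The conditional fourth moments up to $k(2)$ sum to at most $2K\eta^2\to0$. By the martingale functional central limit theorem (Helland, 1982), $B_n(u)=\sum_{t\le k(u)}\tilde\xi_t$ converges to Brownian motion on $[0,2]$. By Doob's inequality, $\max_{k\le k(2)}|\sum_{t\le k}\tilde\xi_t^2-Q_k|=o_P(1)$.

With (7), this gives $Q_n=1+o_P(1)$ on $\mathcal E$. Hence $M=B_n(Q_n)+o_P(1)=B_n(1)+o_P(1)$ on $\mathcal E$. $\square$

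**Lemma 2.** *Let the returns be independent and normal with $(\mu,\Sigma)\in\Theta$ and $\Psi=I$. Put $\iota=|a|+n^{-1/2}$. For $1\le i\le j\le q_k$ and deterministic $v$,*
$$v'\hat d_{kj}=\sum_{l\le j}v_la_l+O_\prec(|v|n^{-1/2}),\qquad \hat d_{ki}'\hat d_{kj}=\frac{\omega\,i}{k-i}+O_\prec(\iota).$$

*Proof of Lemma 2.* We have $|\nu|^2\le K$ and $\gamma^2|\pi|^2\le\gamma^2V\le K$. Write $W_k=G'G$ and $\sum_{t\le k}(y_t-\bar y_k)r_t=G'g$. Here the $k-1$ rows of $(G,g)$ are independent centred copies of $(y_t',r_t)$, independent of $\bar y=\bar y_k$. The subscript 1 refers to the coordinates $1,\dots,i$, and the subscript 2 to $i+1,\dots,j$.

Put $A=G_1'G_1$. Regressing $g$ on $G_1$ shows that the nonzero part of $\hat d_{ki}$ is
$$d=(k-i)A^{-1}\bar y_1-\gamma\pi_1-\gamma(V-|\pi_1|^2)^{1/2}A^{-1/2}\zeta,\tag{8}$$
where $\zeta$ is standard normal and independent of $(A,\bar y)$. Now (F1) and (F4) give the first claim. They also give
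$$|d|^2=\frac k{k-i}\Big(|\nu_1|^2+\frac ik\Big)-2\gamma\nu_1'\pi_1+\gamma^2|\pi_1|^2+\gamma^2(V-|\pi_1|^2)\frac i{k-i}+O_\prec(n^{-1/2}).$$
Substituting $\nu_1=\gamma\pi_1+a_1$ proves the second claim for $i=j$.

For $i<j$, put $F=A^{-1}G_1'G_2$ and $H=G_2-G_1F$. Note that $\|F\|\prec1$ and $|d|\prec1$. Block inversion yields
$$\hat d_{ki}'\hat d_{kj}=|d|^2-(j-i)d'A^{-1}\bar y_1-d'Fb,\qquad b=(H'H)^{-1}\{(k-j)(\bar y_2-F'\bar y_1)-\gamma H'g\}.\tag{9}$$

Given $G_1$, the projections of $(G_2,g)$ on the column space of $G_1$ and on its orthogonal complement are independent. The pair $(d,F)$ depends only on the first projection and on $\bar y$. The second projection determines $H'H$, which is Wishart with $k-1-i$ degrees of freedom, and $H'g$. The argument used for (8) therefore gives
$$d'Fb=d'F(\bar y_2-\gamma\pi_2)-d'FF'\bar y_1+O_\prec(n^{-1/2}).$$
The first term is $O_\prec(\iota)$, because $\bar y_2-\gamma\pi_2\sim N(a_2,I/k)$ is independent of $(d,F)$.

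For the second term, take an orthonormal basis $o_1,\dots,o_{j-i}$ such that $\pi_2$ is a multiple of $o_1$. Given $(G_1,\bar y)$, the vectors $Fo_l$ are independent $N(0,A^{-1})$, and those with $l\ge2$ are independent of $d$. In
$$d'FF'\bar y_1=\sum_l(d'Fo_l)(\bar y_1'Fo_l),$$
the summand with $l=1$ is $O_\prec(n^{-1/2})$. By (F1), the others add up to $(j-i)d'A^{-1}\bar y_1+O_\prec(n^{-1/2})$. This cancels the middle term in (9). $\square$

For the next lemma, let $Y_1,\dots,Y_q$ be random vectors and let $\mathcal G_0$ be an initial $\sigma$-field. Put $\mathcal G_j=\sigma(\mathcal G_0,Y_1,\dots,Y_j)$. Under $P_0$ the $Y_j$ are standard normal and independent of each other and of $\mathcal G_0$.

Let $C=(C_j)$ be $\mathcal G_{j-1}$-measurable symmetric matrices with $I+C_j$ positive definite. Let $P_C$ agree with $P_0$ on $\mathcal G_0$ and have $Y_j\mid\mathcal G_{j-1}\sim N(0,I+C_j)$. Call $C$ *regular* if $P_0(\max_j\|C_j\|_F\le K_1n^{-1/2})\to1$ for some constant $K_1$.

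**Lemma 3.** *(a) If $C$ is regular, then $P_C$ is contiguous with respect to $P_0$.*

*(b) Let $C^0,C^1,C^2$ be regular. Suppose that, for $k,l\in\{1,2\}$ and constants $\sigma_{kl}$,*
$$\frac12\sum_j\operatorname{tr}\{(C_j^k-C_j^0)(C_j^l-C_j^0)\}\to\sigma_{kl}\quad\text{in }P_0\text{-probability}.$$
*Then, under $P_{C^0}$, the variables $\log(dP_{C^k}/dP_{C^0})$ are jointly asymptotically normal with means $-\sigma_{kk}/2$ and covariances $\sigma_{kl}$.*

*(c) Under the assumptions of (b), tests with $\limsup E_{P_{C^0}}\psi_n\le\beta$ satisfy $\limsup E_{P_{C^1}}\psi_n\le\Phi(\sqrt{\sigma_{11}}-z)$.*

*Proof of Lemma 3.* Replace $C_j$ by zero whenever $\|C_j\|_F>K_1n^{-1/2}$. The $j$th factor of the modified likelihood ratio has conditional second moment $\det(I-C_j^2)^{-1/2}\le\exp(K_1^2/n)$ under $P_0$. So the modified law is contiguous to $P_0$.

In particular, under the modified law no replacement occurs with probability tending to one. On that event the original and modified densities coincide, so their total variation distance tends to zero. This proves (a), and we may assume in (b) that the bounds hold surely.

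Under $P_{C^0}$, write $Y_j=(I+C_j^0)^{1/2}g_j$ with $g_j$ standard normal. The $j$th term of the log-likelihood ratio is
$$\tfrac12g_j'\{I-(I+H)^{-1}\}g_j-\tfrac12\log\det(I+H),\qquad H=(I+C_j^0)^{-1/2}(C_j^k-C_j^0)(I+C_j^0)^{-1/2}.$$
Both $H$ and $I-(I+H)^{-1}$ are within $O(n^{-1})$ of $C_j^k-C_j^0$ in Frobenius norm. Up to $O(n^{-3/2})$, the conditional means are therefore $-\frac14\|C_j^k-C_j^0\|_F^2$, and the conditional covariances are $\frac12\operatorname{tr}\{(C_j^k-C_j^0)(C_j^l-C_j^0)\}$. The conditional fourth central moments are $O(n^{-2})$.

By (a), the assumed limits also hold under $P_{C^0}$. The martingale central limit theorem gives (b). Part (c) follows from the Neyman–Pearson lemma and Le Cam's third lemma. $\square$

We now introduce the laws used for the power bounds. Fix $R$ and $V$ with $0<\gamma^2V\le K$. Let the $r_t\sim N(R,V)$ and the $\varepsilon_t\sim N_q(0,I)$ all be independent.

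* Under $P_0$, $y_t=\varepsilon_t$. This law belongs to $\mathcal N_n(0)$.
* Under $\bar P$, $y_t=\vartheta m_t+\varepsilon_t$. The $\vartheta_j\sim N(0,\tau_j)$ are independent of each other and of everything else. Here $\tau_j=f(j/n)/(\omega n^{3/2})$, and $f\ge0$ is continuous on $[0,c']$ for some $c'>c$.
* Under a *feedback law*, $y_t=B_ty_t+\varepsilon_t$, where $B_t$ is strictly lower triangular and $\mathcal F_{t-1}$-measurable.

We read the data asset by asset. Let $Y_j=(y_{1j},\dots,y_{nj})'$, $m=(m_1,\dots,m_n)'$ and $\mathcal G_0=\sigma(r_1,\dots,r_n)$. Let $\Pi_j$ be the projection on the orthogonal complement of $Y_1,\dots,Y_{j-1}$.

The *reduced data* are $r_1,\dots,r_n$ and $\Pi_1Y_1,\dots,\Pi_qY_q$. The projection $\Pi_j$ is a function of the earlier reduced data. Expressing $\Pi_jY_j$ in an orthonormal basis of the range of $\Pi_j$, we can apply Lemma 3 to the reduced data as well as to the full data. On the reduced data, $\bar P$ corresponds to the regular sequence
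$$\bar C_j=\tau_j\,\Pi_jmm'\Pi_j .$$

For a lower triangular matrix $L$ with unit diagonal, let $LP$ be the image of $P$ under $(r_t,y_t)\mapsto(r_t,Ly_t)$.

**Lemma 4.** *For any tests $\phi_n$ there are tests $\psi_n$, depending only on the reduced data, such that:*

*(a) $E_P\psi_n\le\sup_LE_{LP}\phi_n$ for every absolutely continuous law $P$.*

*(b) $\liminf E_{\bar P}\psi_n\ge\operatorname{pow}_\phi(h)$ whenever $\int_0^cf>h$.*

*Moreover:*

*(c) Let $\sqrt n\,\delta_n\to\infty$, and let $P$ be a feedback law under which $\max_t\|B_t\|_F=O_P(n^{-1/2})$. Then $\limsup_n\sup_LE_{LP}\phi_n$ is at most the asymptotic size of $\phi$ on $\mathcal N_n(\delta_n)$.*

*Proof of Lemma 4.* The matrices $L$ form a nilpotent, hence amenable, group. The Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5; Bondar and Milnes, 1981) gives an invariant test $\psi_n$ with
$$\inf_LE_{LP}\phi_n\le E_P\psi_n\le\sup_LE_{LP}\phi_n$$
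for all absolutely continuous $P$. Gram–Schmidt orthogonalization is an action of some $L$, so $\psi_n$ depends only on the reduced data. This proves (a).

The group preserves $V$, $s$, $\Delta$ and the conditions in (4). It therefore preserves $\mathcal A_n(h)$ and $\mathcal N_n(\delta)$.

Given $\vartheta$, the returns under $\bar P$ are independent and normal with $\nu=\vartheta$, $a=\omega\vartheta$ and $\Psi=I+\gamma^2V\vartheta\vartheta'$. Hence $s\le|\vartheta|^2\to0$ and
$$\frac{\sqrt n\,\Delta}{\omega}=\frac{\sqrt n\,\omega|\vartheta|^2}{1+\gamma^2V|\vartheta|^2}\to\int_0^cf$$
in probability. So this law lies in $\mathcal A_n(h)$ with probability tending to one, which proves (b).

For (c), replace $B_t$ by zero whenever $\|B_t\|_F>\min(\delta_n,1)/4$. This changes $P$ by $o(1)$ in total variation. Given the past, $y_t$ is then centred normal and independent of $r_t$. Its covariance matrix $(I-B_t)^{-1}(I-B_t')^{-1}$ is within $4\|B_t\|_F\le\delta_n$ of $I$ in Frobenius norm. So the modified law and all its images belong to $\mathcal N_n(\delta_n)$. $\square$

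*Proof of Theorem 1.* Adding a constant to all returns does not change $T_{in}$. We may thus take $R_{GMV}=0$, so that $\mu'\Sigma^{-1}\mu=s$, $R$, $V$ and $V_{GMV}$ are bounded. It suffices to consider sequences along which these quantities converge.

Theorem 1 of Bodnar et al. (2020) states that the errors of $(\hat R_{GMV},\hat V_c,\hat s_c,\hat R,\hat V)$, multiplied by $\sqrt n$, are asymptotically centred normal. The covariance matrix $\Omega$ has diagonal
$$\Big(\frac{V_{GMV}(s+1)}{1-c},\ \frac{2V_{GMV}^2}{1-c},\ \frac{2(s+1)^2}{1-c}-2,\ V,\ 2V^2\Big).$$
With $\rho=R-R_{GMV}$, its nonzero entries above the diagonal are
$$\Omega_{14}=V_{GMV},\quad\Omega_{15}=-2V_{GMV}\rho,\quad\Omega_{25}=2V_{GMV}^2,\quad\Omega_{34}=2\rho,\quad\Omega_{35}=-2\rho^2.$$
Hence $\sqrt n(\hat\Delta-\Delta)$ is asymptotically centred normal with the bounded variance
$$\frac{2(1+\gamma^2V_{GMV}+s)^2}{1-c}+2\omega^2-4(1+\gamma^2V_{GMV}+\gamma\rho)^2 .$$
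By the formulas following (3), both expressions in parentheses equal $\omega+O(\sqrt\Delta)$.

If $\Delta\to0$, the variance is $2c\omega^2/(1-c)+o(1)$, so that $T_{in}$ is $(\Gamma_0+o_P(1))\sqrt n\Delta/\omega$ plus an asymptotically standard normal term. If $\Delta$ has a positive limit, then $T_{in}\to\infty$ in probability. This gives level $\beta$ on $\mathcal N_n(0)$ and guaranteed power at least $\Phi(h\Gamma_0-z)$.

For $\delta_n\le1/2$, a law satisfying (4) has Kullback–Leibler divergence at most $n\delta_n^2/2$ from the corresponding independent law. The level therefore extends to $\mathcal N_n(\delta_n)$ when $\sqrt n\,\delta_n\to0$.

For the converse, take $h_1>h$ and $f(x)=2h_1\Gamma_0^2/(1-x)^2$, so that $\int_0^cf=h_1$. By (F3),
$$\frac12\sum_j\|\bar C_j\|_F^2\to\frac12\int_0^cf(x)^2(1-x)^2dx=h_1^2\Gamma_0^2 .$$
Lemma 4(a), (b) and Lemma 3(c) with $C^0=0$ give $\operatorname{pow}_\phi(h)\le\Phi(h_1\Gamma_0-z)$. Let $h_1\downarrow h$. $\square$

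In the proofs of Theorems 2 and 4 we suppress the index $j$. Thus $Y=Y_j$, $\Pi=\Pi_j$, $\tau=\tau_j$ and $x=j/n$. Further, $X=(Y_1,\dots,Y_{j-1})$ has rows $X_t'$, and $\varepsilon=(\varepsilon_{1j},\dots,\varepsilon_{nj})'$. The laws are defined recursively in $j$, so $\varepsilon$ is independent of $(m,X)$.

*Proof of Theorem 2.* Let $\beta_*$ be the asymptotic size of $\phi$, and take $\psi_n$ from Lemma 4.

*Step 1: the null laws.* Fix $\kappa\in(c,1)$ and $h_*>0$, and put $\tau_*=h_*/(\omega n^{3/2})$. For a set $S$ of $\lfloor\kappa n\rfloor$ dates, let $I_S$ be the coordinate projection on $S$. Let $\hat b_S$ be the least squares coefficient of $m$ on $X$ over the dates in $S$, and let $v_S=I_S(m-X\hat b_S)$. Then $v_S=\Pi_Sm$, where $\Pi_S$ projects on the vectors that are supported on $S$ and orthogonal to $X$. Define $P_S$ by
$$Y=\varepsilon-\tau_*(v_S'\varepsilon)(I-I_S)X\hat b_S .$$

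By (F2), with $P_0$-probability tending to one we have $|\hat b_S|\lesssim1$ and $|X\hat b_S|^2+|v_S|^2\lesssim n$ for all $j$. So $P_S$ is regular on the full data. By Lemma 3(a), the same bounds hold under $P_S$.

For $S_0=\{1,\dots,\lfloor\kappa n\rfloor\}$, $P_{S_0}$ is a feedback law. Indeed, $B_t=0$ for $t\in S_0$, and afterwards the $j$th row of $B_t$ is $-\tau_*(v_{S_0}'\varepsilon)\hat b_{S_0}'$, padded with zeros. Markov's inequality gives $\max_t\|B_t\|_F^2=O_P(n^2\tau_*^2)=O_P(1/n)$.

Every $P_S$ arises from $P_{S_0}$ by permuting the dates. Since $\phi_n$ is symmetric, Lemma 4(a) and (c) give
$$\max_SE_{P_S}\psi_n\le\beta_*+o(1).\tag{10}$$

Put $m_0=\Pi m$, $p_S=\Pi I_Sm$ and $u_S=p_S-v_S$. Since $\Pi X=0$ and $\Pi v_S=v_S$, we have $\Pi Y=(I+\tau_*u_Sv_S')\Pi\varepsilon$. These vectors depend on $X$ only through its column space. So on the reduced data $P_S$ corresponds to the regular sequence
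$$C^S=\tau_*(u_Sv_S'+v_Su_S')+\tau_*^2|v_S|^2u_Su_S'.$$
The last term has Frobenius norm $O_P(1/n)$ uniformly in $j$, and is negligible below.

*Step 2: inner products.* Let $S$ and $T$ be independent and uniformly distributed, and add them to $\mathcal G_0$. Write $\langle u,v\rangle=u'v/(\omega n)$. Under $P_0$, up to $o_P(1)$ uniformly in $j$,
$$\begin{gathered}\langle m_0,m_0\rangle=1-x,\qquad\langle p_S,m_0\rangle=\langle p_S,p_S\rangle=\kappa(1-x),\qquad\langle p_S,p_T\rangle=\kappa^2(1-x),\\ \langle v_S,m_0\rangle=\langle v_S,p_S\rangle=\langle v_S,v_S\rangle=\kappa-x,\qquad\langle v_S,p_T\rangle=\kappa(\kappa-x),\qquad\langle v_S,v_T\rangle=\frac{(\kappa-x)^2}{1-x}.\end{gathered}\tag{11}$$
All but the last relation follow from (F3), applied to $\Pi$ or $\Pi_S$, and from $|S\cap T|/n\to\kappa^2$. The last is akin to the overlap formulas of LeJeune et al. (2020), and we prove it directly.

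For $M=I$ and for $M=mm'/\omega$, put $O_j^M=\operatorname{tr}(M\Pi_S\Pi_T)$. Appending a standard normal column $g$ to $X$ subtracts $\Pi_Sgg'\Pi_S/g'\Pi_Sg$ from $\Pi_S$, and likewise for $T$. Hence
$$O_{j+1}^M-O_j^M=-\frac{g'\Pi_S\Pi_TM\Pi_Sg}{g'\Pi_Sg}-\frac{g'\Pi_TM\Pi_S\Pi_Tg}{g'\Pi_Tg}+\frac{(g'\Pi_TM\Pi_Sg)(g'\Pi_S\Pi_Tg)}{(g'\Pi_Sg)(g'\Pi_Tg)}.$$
By (F1), we may replace $g'\Pi_Sg$ and $g'\Pi_Tg$ by $d_j=\lfloor\kappa n\rfloor-j+1$, and $g'\Pi_S\Pi_Tg$ by $O_j^I$, at a cost $O_\prec(n^{-1/2})$. What remains has conditional mean $O_j^M(-2/d_j+O_j^I/d_j^2)$. Its conditional variance is bounded on $\{|m|^2\le2\omega n\}$. By Doob's inequality, the accumulated errors are $o_P(n)$ uniformly in $j$.

Apply Gronwall's inequality, first for $M=I$, where $0\le O_j^I\le n$, and then for $M=mm'/\omega$. It shows that $O_j^M/n$ converges uniformly to the solution of
$$\frac{d\,o^M}{dx}=o^M\Big\{-\frac2{\kappa-x}+\frac{o^I}{(\kappa-x)^2}\Big\},\qquad o^M(0)=\kappa^2.$$
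In both cases the solution is $(\kappa-x)^2/(1-x)$. This proves (11).

*Step 3: averaging over $S$.* Define $\tilde v_S$ and $\tilde u_S$ by
$$v_S=\frac{\kappa-x}{1-x}\,m_0+\tilde v_S,\qquad u_S=\frac{(1-\kappa)x}{1-x}\,m_0+\tilde u_S .$$
By (11), the normalized inner products of $\tilde u_S$ and $\tilde v_S$ with each of $m_0$, $\tilde u_T$ and $\tilde v_T$ are $o_P(1)$.

Choose $f(x)=2h_*(1-\kappa)x(\kappa-x)/(1-x)^2$, with $h_*$ so large that $\int_0^cf>h$. Then the multiple of $m_0m_0'$ cancels in $C^S-\bar C$, and every remaining rank-one term contains $\tilde u_S$ or $\tilde v_S$. Therefore
$$\sum_j\operatorname{tr}\{(C_j^S-\bar C_j)(C_j^T-\bar C_j)\}\to0$$
in $P_0$-probability. By (11), $\sum_j\|C_j^S-\bar C_j\|_F^2$ converges to a finite constant.

Let $\Lambda_S=dP_S/d\bar P$ on the reduced data. By Lemma 3(b), under $\bar P$ the pair $(\Lambda_S,\Lambda_T)$ converges to two independent copies of a lognormal variable $\Lambda$ with mean one.

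For $b>0$, let $\Lambda^b$ be the average of $\min(\Lambda_S,b)$ over $S$. Its mean tends to $E\min(\Lambda,b)$, and its second moment tends to the square of this number. So $\Lambda^b$ converges to that constant in $L^2(\bar P)$. By (10),
$$\beta_*+o(1)\ge E_{\bar P}(\psi_n\Lambda^b)=E\min(\Lambda,b)\;E_{\bar P}\psi_n+o(1).$$
Letting $b\to\infty$ and using Lemma 4(b) gives $\operatorname{pow}_\phi(h)\le\beta_*$. The statement about $T_{in}$ follows from Theorem 1 by letting $h\to\infty$. $\square$

*Proof of Theorem 3.* Under $\mathcal M_n$, the number $R$ belongs to the range of the minimum with probability at least $1-K/\lambda_n^2$. By (5), the variables $\xi_t=\xi_t(R)$ satisfy the assumptions of Lemma 1. This proves the statement on the level.

Now take any sequence of laws in $\mathcal A_n(h)$. Nonsingular lower triangular transformations of $y_t$ do not change $\hat d_{kj}'y_t$, so we may assume $\Psi=I$. Then $\Delta=|a|^2$.

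The sequence $j\mapsto D_{kj}$ is a product of two bounded monotone sequences. By summation by parts, $u_k$ is thus a linear combination of the $\hat d_{kj}$ whose coefficients have bounded absolute sum. Lemma 2 gives
$$v'u_k=\sum_{j\le q_k}D_{kj}v_ja_j+O_\prec(|v|n^{-1/2}),\qquad|u_k|^2=\omega\sigma_{nk}^2+O_\prec(\iota).\tag{12}$$
Riemann sums and the definition of $J$ show that, uniformly in $j\le q$,
$$\frac1n\sum_{k=j+n_0}^{n-1}D_{kj}\to1,\qquad\frac{\sigma_n^2}n\to\int_0^c\!\int_x^1\frac{(u-x)^2}{u\,J(x)^2}\,du\,dx=\Gamma_1^{-2}.$$
Also $1+\gamma^2\hat V_k=\omega+O_\prec(n^{-1/2})$ and $E_k(m_{k+1}u_k'y_{k+1})=u_k'a$. It follows that
$$\sum_tE_{t-1}\xi_t=(\Gamma_1+o_P(1))\frac{\sqrt n\,\Delta}\omega+O_\prec(\iota).$$

Given $\mathcal F_k$, the variable $u_k'y_{k+1}$ is the sum of $u_k'\nu+u_k'\pi(r_{k+1}-R)/V$ and an independent centred normal variable with variance $|u_k|^2-(u_k'\pi)^2/V$. By (12), both $u_k'\nu$ and $u_k'\pi/\sqrt V$ are $O_\prec(\iota)$. Hence $E_k(m_{k+1}u_k'y_{k+1})^2=\omega^2\sigma_{nk}^2+O_\prec(\iota)$, and
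$$\sum_tE_{t-1}\xi_t^2=1+O_\prec(\iota),\qquad\sum_t(E_{t-1}\xi_t)^2\prec\iota,\qquad E_{t-1}\xi_t^4\prec n^{-2},\qquad|\xi_t|+|g_t|\prec n^{-1/2}.$$
For every $\epsilon>0$, these bounds give $\sum_t\xi_t^2=1+O_P(n^\epsilon\iota)$. In the same way, $\sum_tg_t=O_P(n^{1/2+\epsilon}\iota)$.

Finally, $\xi_t(\rho)-\xi_t=\gamma(\rho-R)g_t$, and $\gamma|\rho-R|\prec n^{-1/2}$ throughout the range of the minimum. Altogether,
$$T_{out}=\sum_t(\xi_t-E_{t-1}\xi_t)+(\Gamma_1+o_P(1))\frac{\sqrt n\,\Delta}\omega+O_P(n^\epsilon\iota).$$

Along subsequences with $|a|\le n^{-1/8}$, the last term vanishes and the first is asymptotically standard normal by the martingale central limit theorem. The limiting power is then at least $\Phi(h\Gamma_1-z)$. Along subsequences with $|a|>n^{-1/8}$, the middle term is at least of order $n^{1/4}$ and the others are $O_P(n^\epsilon)$. The power then tends to one. $\square$

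*Proof of Theorem 4.* Fix $\epsilon\in(0,1-c)$ and $h_1>h$. Take $f=h_1\Gamma_1^2/J$, so that $\int_0^cf=h_1$. For column $j$, put $t_0=j+\lceil\epsilon n\rceil$.

*Step 1: the null law.* For $v\in\mathbb R^n$ define
$$A_t=\sum_{l\le t}X_lX_l',\qquad\hat b_t(v)=A_t^{-1}\sum_{l\le t}X_lv_l,\qquad\varrho_t=(1+X_t'A_{t-1}^{-1}X_t)^{-1/2}.$$
The recursive residuals are
$$e_t(v)=\varrho_t\{v_t-X_t'\hat b_{t-1}(v)\},\qquad t=j,\dots,n,$$
with $e_t(v)=v_t$ if $j=1$. They are the coordinates of $\Pi v$ in an orthonormal basis that depends only on the column space of $X$. Moreover, $\sum_{l\le t}e_l(v)^2$ is the residual sum of squares from the first $t$ dates (Brown et al., 1975). Put
$$\tilde m_t=e_t(m),\qquad N_t=\sum_{l=j}^t\tilde m_l^2,\qquad Z_t=\sum_{l=j}^t\tilde m_le_l(\varepsilon).$$

Define $P^*$ by $Y=\varepsilon+v$ with $v_t=X_t'b_t$. Here $b_t=0$ for $t\le t_0$, and
$$b_t=\hat b_{t-1}(v)-\tau Z_{t-1}\hat b_{t-1}(m)\qquad\text{for }t>t_0 .$$
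Since $b_t$ depends only on dates before $t$, this is a feedback law. The $j$th row of $B_t$ is $b_t'$, padded with zeros.

By construction, $e_t(v)=\tau Z_{t-1}(\tilde m_t-\varrho_tm_t)1\{t>t_0\}$. Hence
$$e(Y)=(I+F)e(\varepsilon),\qquad F_{tl}=\tau(\tilde m_t-\varrho_tm_t)\,\tilde m_l\,1\{l<t,\ t>t_0\}.$$
The matrix $F$ depends only on the earlier reduced data, and $\|F\|_F\le2\tau|m|^2$. So on the reduced data $P^*$ corresponds to the regular sequence $C^*=F+F'+FF'$.

*Step 2: the feedback is small.* Consider the event that, for all $j$ and all $t\ge t_0$,
$$|m|^2\le K_2n,\qquad|X_t|^2\le K_2n,\qquad\|A_t\|\le K_2n,\qquad\|A_t^{-1}\|\le K_2/n.\tag{13}$$
By (F2), it has $P_0$-probability tending to one for a constant $K_2=K_2(\epsilon)$. For given $j$, the conditions (13) depend only on $(m,X)$. They imply $\varrho_t^{-1}\lesssim1$ and $|\hat b_{t-1}(m)|\lesssim1$ for $t>t_0$.

Let $Z_*=\max_t|Z_t|$. Then $\sum_te_t(v)^2\le4\tau^2Z_*^2|m|^2$. The updating formula of least squares and the Sherman–Morrison formula give
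$$\hat b_t(v)=\sum_{t_0<l\le t}A_l^{-1}X_l\,\frac{e_l(v)}{\varrho_l},\qquad\sum_{l>t_0}A_l^{-1}X_lX_l'A_l^{-1}\preceq\sum_{l>t_0}(A_{l-1}^{-1}-A_l^{-1})\preceq A_{t_0}^{-1}.$$
Under (13) this yields $|\hat b_t(v)|^2\lesssim\tau^2Z_*^2$. Consequently,
$$\max_t|b_t|^2\lesssim\tau^2Z_*^2,\qquad|v|^2=\sum_te_t(v)^2+\hat b_n(v)'A_n\hat b_n(v)\lesssim n\tau^2Z_*^2.\tag{14}$$

Given $(m,X)$, the process $Z_t$ is a normal random walk. Doob's inequality gives $E(Z_*^2\mid m,X)\le4|m|^2$.

Also, $v=\tilde F\varepsilon$ for a strictly lower triangular matrix $\tilde F$ determined by $(m,X)$. Under (13), the second bound in (14) gives
$$\|\tilde F\|_F^2=E(|v|^2\mid m,X)\lesssim n^2\tau^2\lesssim1/n .$$
Thus $P^*$ is regular on the full data. By Lemma 3(a), the event (13) has $P^*$-probability tending to one. Summing the first bound in (14) over $j$ and applying Markov's inequality, we obtain $\max_t\|B_t\|_F^2=O_P(1/n)$ under $P^*$. By Lemma 4(a) and (c),
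$$\limsup_nE_{P^*}\psi_n\le\beta .$$

*Step 3: the distance to the alternative.* In the same coordinates, $\bar C=\tau\tilde m\tilde m'$. For $l<t$ and $t>t_0$, the $(t,l)$ entry of $\bar C-F-F'$ is $\tau\varrho_tm_t\tilde m_l$. Therefore
$$\frac12\|\bar C-F-F'\|_F^2=\tau^2\Big\{\frac12N_{t_0}^2+\sum_{t>t_0}\Big(\varrho_t^2m_t^2N_{t-1}+\frac12\tilde m_t^4\Big)\Big\}.$$

Under $P_0$, the residual projection of the first $t$ dates is uniformly distributed with rank $t-j+1$ in $\mathbb R^t$. Its last diagonal entry is $\varrho_t^2$, and its quadratic form in $(m_1,\dots,m_t)'$ is $N_t$. For $t\ge t_0$, (F1) and (F3) give
$$\varrho_t^2=\frac{t-j}t+O_\prec(n^{-1/2}),\qquad N_t=\omega(t-j)+O_\prec(n^{1/2}).$$
For $t>t_0$ we have $\tilde m_t\prec1$, because $X_t$ is independent of $\hat b_{t-1}(m)$ and $|\hat b_{t-1}(m)|\prec1$. The $m_t^2$ are independent with mean $\omega$, and $\|FF'\|_F\prec1/n$. Hence, in $P_0$-probability,
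$$\frac12\sum_j\|\bar C_j-C_j^*\|_F^2\to\sigma_\epsilon^2:=\int_0^cf(x)^2\Big\{\frac{\epsilon^2}2+\int_{x+\epsilon}^1\frac{(u-x)^2}u\,du\Big\}dx .$$

Lemma 3(c) with $C^0=C^*$ and $C^1=C^2=\bar C$, together with Lemma 4(b), gives $\operatorname{pow}_\phi(h)\le\Phi(\sigma_\epsilon-z)$. As $\epsilon\downarrow0$,
$$\sigma_\epsilon^2\to\int_0^cf^2J=h_1^2\Gamma_1^2 .$$
Letting $h_1\downarrow h$ proves the bound. The last assertion of the theorem follows from Theorem 3. $\square$
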